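# Exact Conformal Blocks from Neural Networks of Finite Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a single-layer neural ensemble whose fermionic and Wakimoto currents obey the $\widehat{\mathfrak{su}}(N)_K$ algebra exactly, with no regulator and no infinite-width limit. The width is a Poisson variable of arbitrary mean $L>0$. For every rank, level and collection of integrable insertions, each genus-zero conformal block is locally the exact expectation of a charged neural observable. These observables are defined without Ward couplings or sewing data. Their mean-square fluctuations are $O(1/L)$, by an estimate uniform over all descendant grades. Within this class of networks the Poisson law is forced and the rate is optimal. We also show that the regulator of the unmodified Fourier–Berezin network can be removed at fixed width precisely when its spectral tilt is a negative integer.

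## 1 Introduction

Neural network field theory represents correlation functions as averages over network parameters [1, 2]. Free bosons and fermions usually arise by sending the width to infinity and then removing a spectral regulator [3, 4]. At finite width, a neuron can take part in several contractions at once. These collisions spoil Wick's theorem and the operator algebras built from it.

Capuozzo, Robinson and Suzzoni [5] carried out this programme for Wess–Zumino–Witten (WZW) models. Their Fourier networks realize $\widehat{\mathfrak{su}}(N)_K$ in the ordered limit just described. For a level–rank pair of $SU(2)_3$ and $SU(3)_2$ four-point functions, they also construct charged angular observables that approach the conformal blocks. The coefficients of these observables are computed from prescribed Ward couplings and descendant Gram matrices. Convergence is proved at fixed descendant grade, for spectral tilt $0<\alpha<1$, when the width $L$ and regulator $\epsilon\to0$ satisfy $L\epsilon^{2\alpha}\to\infty$. The grade cutoff is removed afterwards. They leave open the construction of observables whose block structure arises without the Ward and sewing input.

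We remove the width, regulator and grade limits, and we solve this problem for all $N\ge2$, $K\ge1$ and any number of points on the sphere. Three changes to the ensemble are involved. Features of compact support give the exact Cauchy kernel. A bounded complex gain cancels every collision in expectation. A Poisson width gives the remaining terms their Wick weights.

Several related results help to place the construction. General field theories admit neural representations with countably many parameters [6], and the embedding formalism produces conformal fields from homogeneous networks [7]. Zhang [8] studied how the spectral tilt controls finite-width errors. Ferko and Mutchler [9] and Harvey [10] proved obstructions for scalar ensembles of fixed width or of finite pointwise variance. Our fields lie outside their hypotheses: they are Grassmann or complex valued, their width is finite but unbounded, and their two-point function is singular on the diagonal.

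The individual ingredients have precedents. The decomposition of a logarithmic kernel over scales is standard in the theory of log-correlated fields [11]. Prescribing holomorphic moments by a positive law on $\mathbb C$ is an idea from the study of complex weights [12, 13]; in particular, Salcedo uses positive representations of $\delta+\delta'$, and our gain is of this type. We use the exponential formula for Poisson sums [14] and Segal's description of free-fermion amplitudes on a sphere with holes [15]. Moving an insertion with the Sugawara translation operator goes back to [16, 17]. Our proof that all blocks occur uses the level–rank theorem of Nakanishi and Tsuchiya [18].

**Summary of contributions.**

- **Exact current algebras.** At every mean width, all separated-point correlators of the fermionic and Wakimoto currents, their stress tensors and their descendants take their continuum values (Theorem 2.1).
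- **Control of all grades.** Each fermionic network defines a bounded functional on a product of full Fock spaces. Its mean is the continuum amplitude, and its mean-square error in norm is $O(1/L)$ (Theorem 3.1).
- **All genus-zero blocks.** Products of one-site charged readouts have expectations that solve the Knizhnik–Zamolodchikov (KZ) equations and span the conformal blocks (Theorem 3.2). This is our main result.
- **Sharpness and Fourier features.** Exactness forces the Poisson law and a variance of order at least $1/L$ (Proposition 4.1). For the architecture of [5] itself, we determine the tilts at which the regulator can be removed before the width is increased (Theorem 4.2).

**For physics readers.** A free-fermion correlator is a single-valued sum of products of row and column blocks. We translate each insertion with the row Sugawara operator alone. This moves the row block while holding the column block fixed, so the column indices select a KZ solution. No three-point coupling or intermediate state is supplied.

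**For machine learning readers.** The network is a radial basis function network with random centres, scales and phases. Averaging over networks of any fixed mean width gives an unbiased estimator with finite variance. Width is needed only to reduce the variance.

Section 2 defines the ensemble, Section 3 constructs the blocks, Section 4 treats width laws and Fourier features, and Section 5 discusses the scope of the results. Proofs are collected in the appendices.

## 2 Localized architectures and exact current algebras

### 2.1 Features, gains and random width

Fix a smooth real radial function $h$ supported in the unit disc, with $\int h^2\,d^2z=2$. A neuron has a scale and a centre $\theta=(s,c)\in(0,\infty)\times\mathbb C$. Their probability law and the associated feature are

$$
d\nu(\theta)=\frac{2}{\pi^2}\frac{ds\,d^2c}{(1+s^2+|c|^2)^2},\qquad
g_\theta(z)=\frac{\pi}{\sqrt2}\,\frac{1+s^2+|c|^2}{s^{3/2}}\;h\!\left(\frac{z-c}{s}\right).
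\tag{2.1}
$$

Each neuron also has an independent phase $\tau\in(-\pi,\pi)$ with density $(1+\cos\tau)/2\pi$. The gain $\zeta=2e^{i\tau}$ satisfies

$$
\mathbb E\,\zeta=1,\qquad \mathbb E\,\zeta^k=0\quad(k\ge2).
\tag{2.2}
$$

Let the width $M$ be Poisson with mean $L>0$, and sample $M$ independent neurons. We write $\mathcal W=(M,(\theta_j,\tau_j)_{j\le M})$ for the hidden parameters and set $G_j=\sqrt{2/L}\,e^{i\tau_j/2}g_{\theta_j}$.

### 2.2 Fermionic and bosonic substrates

Let $I$ label a basis of $E=\mathbb C^N\otimes\mathbb C^K$, and write $\partial=\partial_z$. The fermions are

$$
\psi^I=\sum_{j\le M}\xi_{Ij}\,G_j,\qquad \widetilde\psi_I=\sum_{j\le M}\bar\xi_{Ij}\,\partial G_j .
\tag{2.3}
$$

The Grassmann weights have the Gaussian Berezin pairing $\langle\xi_{Ij}\bar\xi_{Jk}\rangle=\delta_{IJ}\delta_{jk}$, as in [4, 5]. The bosons are

$$
\phi^i=\sum_{j\le M}\mathsf a^i_jG_j,\qquad
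\gamma^\mu=\sum_{j\le M}\mathsf b^\mu_jG_j,\qquad
\beta^\mu=\sum_{j\le M}\overline{\mathsf b^\mu_j}\,\partial G_j ,
\tag{2.4}
$$

with independent standard real Gaussians $\mathsf a^i_j$ and standard circular complex Gaussians $\mathsf b^\mu_j$.

For both substrates we use the two-stage prescription that [5] uses for fermions. The bracket $\langle\cdot\rangle_{\mathcal W}$ integrates the output weights at fixed $\mathcal W$, and the full expectation is $\mathbb E[\cdot]=\mathbb E_{\mathcal W}\langle\cdot\rangle_{\mathcal W}$. Normal ordering subtracts the self-contractions at fixed $\mathcal W$. The nonzero contractions are diagonal in the species and are given by

$$
\langle\psi(z)\widetilde\psi(w)\rangle_{\mathcal W}=\langle\gamma(z)\beta(w)\rangle_{\mathcal W}=S(z,w),\qquad
\langle\partial\phi(z)\partial\phi(w)\rangle_{\mathcal W}=\partial_zS(z,w),
$$

where

$$
S(z,w)=\frac1L\sum_{j\le M}\zeta_j\,g_{\theta_j}(z)\,\partial g_{\theta_j}(w).
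\tag{2.5}
$$

A *local observable* is a normally ordered polynomial in $\psi,\widetilde\psi,\partial\phi,\beta,\gamma$ and their $\partial$-derivatives. We write $\langle\cdot\rangle_{\rm free}$ for the continuum Wick rule, in which $S(z,w)$ is replaced by $1/(z-w)$.

**Theorem 2.1 (Exact local correlators).** *For every $L>0$, all local observables $\mathcal O_a$ and all distinct points $z_a\in\mathbb C$,*

$$
\mathbb E\big[\mathcal O_1(z_1)\cdots\mathcal O_n(z_n)\big]=\big\langle\mathcal O_1(z_1)\cdots\mathcal O_n(z_n)\big\rangle_{\rm free}.
$$

*The conditional correlator has finite moments of all orders in $\mathcal W$.*

The proof is in Appendix A. Since one ensemble serves for all observables and all separations, every free-field operator product expansion holds in its correlators.

In particular, put $\mathcal J^X=\;:\!\widetilde\psi X\psi\!:$ for $X\in\mathfrak{gl}(E)$. Choose Hermitian generators $T^A$ of $\mathfrak{su}(N)$ with $\operatorname{tr}T^AT^B=\delta^{AB}/2$. The row currents $\mathcal J^A=\mathcal J^{T^A\otimes1}$ obey

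$$
\mathcal J^A(z)\mathcal J^B(w)\sim\frac{K\delta^{AB}}{2(z-w)^2}+\frac{if^{AB}{}_C\,\mathcal J^C(w)}{z-w}
$$

at every $L$, and they commute with the column algebra $\widehat{\mathfrak{su}}(K)_N$. The theorem applies equally to the Wakimoto currents [19] and to the Sugawara tensors, written as normally ordered polynomials in the free fields.

## 3 Angular readouts, Fock amplitudes and conformal blocks

### 3.1 Angular readouts at all descendant grades

Let $f_0,\dots,f_n$ be Möbius maps that send the closed unit disc to pairwise disjoint discs in the Riemann sphere, with boundary circles $C_a\subset\mathbb C$. Fix rational square roots of the $f_a'$. For $k\ge0$ define

$$
\psi^I_{a,k}=\oint_{|y|=1}\frac{dy}{2\pi i}\,y^{-k-1}\sqrt{f_a'(y)}\;\psi^I(f_a(y)),
\tag{3.1}
$$

and define $\widetilde\psi_{I,a,k}$ in the same way.

The Neveu–Schwarz Fock space $\mathcal F$ is the exterior Hilbert space on orthonormal vectors $\psi^I_{-k-1/2}$ and $\widetilde\psi_{I,-k-1/2}$. These have energy $k+\frac12$ and charges $-1$ and $+1$, respectively. For a polynomial $u\in\mathcal F$, let $\mathcal V_a(u)$ be the observable obtained by substituting the modes (3.1) and normal ordering.

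At fixed $\mathcal W$, the one-particle substitution is bounded by Bessel's inequality and has finite rank. Hence $\mathcal V_a$ extends continuously to all $u\in\mathcal F$, with values in the finite-dimensional Grassmann algebra of the network. Set

$$
\mathcal A_{\mathcal W}(u_0\otimes\cdots\otimes u_n)=\big\langle\mathcal V_0(u_0)\cdots\mathcal V_n(u_n)\big\rangle_{\mathcal W},
$$

and let $\mathcal A$ be the corresponding amplitude computed with $\langle\cdot\rangle_{\rm free}$.

**Theorem 3.1 (All-grade estimate).** *There is a finite constant $\kappa$, depending only on $h$, $NK$ and the maps $f_a$, with the following properties. The functionals $\mathcal A_{\mathcal W}$ and $\mathcal A$ are bounded on the Hilbert tensor product $\mathcal F^{\otimes(n+1)}$, with $\|\mathcal A_{\mathcal W}\|\le e^{2\kappa M/L}$ and $\|\mathcal A\|\le e^\kappa$. For every $L>0$,*

$$
\mathbb E_{\mathcal W}\,\mathcal A_{\mathcal W}=\mathcal A,\qquad
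\mathbb E_{\mathcal W}\|\mathcal A_{\mathcal W}-\mathcal A\|^2\le\sigma_L^2\,\|\mathcal A\|^2,
$$

*where*

$$
\sigma_L^2=\exp\!\big[L(e^{2\kappa/L}-1)^2\big]-1=\frac{4\kappa^2}{L}+O(L^{-2}).
$$

The proof is in Appendix B.1.

The choice $f_0(y)=R/y$, $f_1(y)=ry$ with $r<R$ gives the radially ordered angular modes used in [5]. When the charged polynomials of [5] are evaluated on (2.3), each sewing coefficient therefore has exactly its continuum expectation. Because the estimate is in norm, it also applies to states of unbounded grade. We use such states next.

### 3.2 Charged readouts and block transport

Let $n\ge2$ and $f_a(y)=z_a+\rho_ay$ with $\rho_a>0$, the closed discs again being disjoint. Let $\lambda_1,\dots,\lambda_n$ be integrable level-$K$ weights, written as Young diagrams with fewer than $N$ rows and at most $K$ columns. Denote the irreducible $\mathfrak{sl}_N$-modules by $V_{\lambda_a}$, the integrable affine modules by $\mathcal H_{\lambda_a}$, and their conformal weights by $h_a$. Put $V=\bigotimes_{a=1}^nV_{\lambda_a}$.

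**Conformal blocks.** For a Laurent series $p=\sum p_my^m$, write $J^X[p]=\sum p_mJ^X_m$ in terms of the current modes. A functional $\Psi$ on $\bigotimes\mathcal H_{\lambda_a}$ satisfies the Ward identities if

$$
\sum_a\Psi\big(\cdots\otimes J^X[\varphi\circ f_a]\,u_a\otimes\cdots\big)=0
\tag{3.2}
$$

for all $X\in\mathfrak{sl}_N$ and all rational $\varphi$ whose poles on the sphere lie among the $z_a$. Let $\mathscr B(\mathbf z)\subset V^*$ consist of the restrictions of these functionals to $V$.

We use three standard facts [17]. Restriction to $V$ is injective. Adding a point that carries the vacuum module does not change $\mathscr B(\mathbf z)$. Finally, the spaces $\mathscr B$ are preserved by the KZ equations

$$
(N+K)\frac{\partial F}{\partial x_a}=\sum_{b\ne a}\frac{F\circ\Omega_{ab}}{x_a-x_b},\qquad \Omega_{ab}=2\sum_AT^A_aT^A_b .
\tag{3.3}
$$

A *conformal block* on the polydisc $\mathbb P=\{\mathbf x:|x_a-z_a|<\rho_a,\ 1\le a\le n\}$ is thus a holomorphic solution $F:\mathbb P\to V^*$ of (3.3) with $F(\mathbf z)\in\mathscr B(\mathbf z)$. Every branch of every genus-zero block has this form near any configuration in the plane.

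**Charged states.** For $0\le q\le NK$, the lowest-energy subspace of charge $q$ in $\mathcal F$ is $\Lambda^qE$. Skew Howe duality gives

$$
\Lambda^qE=\bigoplus_{|\lambda|=q}V_\lambda\otimes\widetilde V_{\lambda^T},
$$

where $\lambda$ runs over the diagrams with at most $N$ rows and $K$ columns, and $\widetilde V_{\lambda^T}$ is an irreducible $\mathfrak{sl}_K$-module. We regard each $V_{\lambda_a}\otimes\widetilde V_{\lambda_a^T}$ as a subspace of $\mathcal F$.

There are no nonzero blocks unless $N$ divides $Q=\sum_{a\geq1}|\lambda_a|$, so write $Q=N(Kd+d')$ with $0\le d'<K$. The disc labelled $0$ carries a probe of charge $-Q$. In a lowest-energy state of this charge, all $\psi$ modes with $k<d$ are filled, together with $Nd'$ of those with $k=d$. These states form the $\mathfrak{sl}(E)$-module $\Lambda^{Nd'}E^*\cong\Lambda^{NK-Nd'}E$.

This module contains $V_{\lambda_0}\otimes\widetilde V_{\lambda_0^T}$, where $\lambda_0$ is the rectangle with $N$ rows and $K-d'$ columns. Since $V_{\lambda_0}$ is trivial, the probe space $\widetilde V_{\lambda_0^T}$ consists of row singlets. Put $\widetilde V=\bigotimes_{a=0}^n\widetilde V_{\lambda_a^T}$.

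**Block observables.** The row Sugawara translation operator on $\mathcal F$ is

$$
\mathsf L_{-1}=\frac{2}{N+K}\sum_A\sum_{m\ge0}J^A_{-m-1}J^A_m .
$$

For $\mathbf x\in\mathbb P$, set $t_a=(x_a-z_a)/\rho_a$ and

$$
\mathcal O(\mathbf x;v,\tilde v)=\mathcal V_0(\tilde v_0)\prod_{a=1}^n\mathcal V_a\!\left(e^{t_a\mathsf L_{-1}}(v_a\otimes\tilde v_a)\right).
\tag{3.4}
$$

The factors are ordered by increasing $a$, and the definition extends bilinearly to $v\in V$ and $\tilde v\in\widetilde V$. Each factor in the product depends only on its own insertion, and the probe space depends only on the total charge.

**Theorem 3.2 (Exact neural conformal blocks).** *Let $N\ge2$, $K\ge1$ and $L>0$. The exponentials in (3.4) converge in $\mathcal F$ throughout $\mathbb P$. Define*

$$
F_{\tilde v}(\mathbf x)=\mathbb E\big[\mathcal O(\mathbf x;\,\cdot\,,\tilde v)\big]\in V^*.
$$

1. *For every $\tilde v\in\widetilde V$, the function $F_{\tilde v}$ is an $SU(N)_K$ conformal block on $\mathbb P$, independent of $L$.*
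2. *Every conformal block on $\mathbb P$ equals $F_{\tilde v}$ for some $\tilde v\in\widetilde V$.*
3. *The fluctuations of a single network satisfy*

$$
\mathbb E_{\mathcal W}\big\|\langle\mathcal O(\mathbf x;\,\cdot\,,\tilde v)\rangle_{\mathcal W}-F_{\tilde v}(\mathbf x)\big\|^2
\le\sigma_L^2\,\|\mathcal A\|^2\,\|\tilde v\|^2\prod_{a=1}^n(1-|t_a|^2)^{-2h_a}.
$$

The proof occupies Appendices B.2 and B.3. The column vector $\tilde v$ plays the role of an initial condition for (3.3). For $K\geq2$, exchanging rows and columns gives the $SU(K)_N$ blocks from the same network.

For example, take $(N,K)=(2,3)$ and spins $(\frac12,\frac12,1,1)$. Then $Q=6$ and the probe is the six-fermion singlet. At $\mathbf x=\mathbf z$, the expectation of (3.4) is proportional to the single determinant tensor found for this probe in [5]. By the theorem, translating with $\mathsf L_{-1}$ and varying the column indices produces the whole two-dimensional block space from that tensor.

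## 4 Width laws and spectral tilts

### 4.1 Conditions forced by exactness

The following statement shows why the ensemble needs a random width and a cancellation of collisions.

**Proposition 4.1 (Necessity and optimal rate).** *Consider at least two flavours of fermions*

$$
\psi^I=\sum_{j\le M}\xi_{Ij}U_j,\qquad\widetilde\psi_I=\sum_{j\le M}\bar\xi_{Ij}\widetilde U_j,
$$

*where the pairs $(U_j,\widetilde U_j)$ are i.i.d. complex random functions independent of $M$. Assume that $M$ and $k(z,w)=U_1(z)\widetilde U_1(w)$, for $z\ne w$, have finite moments of all orders. Suppose that all normally ordered polynomials in these fields have the free correlators at distinct points. Then $M$ is Poisson and $\mathbb E\,k(z,w)^2=0$. With $L=\mathbb EM$, the conditional kernel satisfies*

$$
\mathbb E\left|S(z,w)-\frac1{z-w}\right|^2\ge\frac{2}{L|z-w|^2}.
$$

In particular, no bounded width is exact in this class. A cap on the width nevertheless costs little. Suppose networks with $M>m$ are assigned the value zero. By Theorem 3.1, the norm of the resulting bias is at most

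$$
e^{-L}\sum_{j>m}\frac{(Le^{2\kappa/L})^j}{j!},
$$

which decays faster than exponentially in $m$.

### 4.2 Regulator removal for Fourier features

We now return to the Fourier–Berezin network of [5], with integer width $L$ and no gains. Its frequencies $W=pe^{i\varphi}$ have the law $Z^{-1}e^{-\epsilon p}p^{2\alpha-1}dp\,d\varphi/2\pi$ on $p>p_-$. Its conditional contraction is $L^{-1}\sum_{j\le L}s_{W_j}$, where

$$
s_W(z,w)=2Zp^{-2\alpha}\,W\sin\vartheta_W(z-w),\qquad\vartheta_W(z)=Wz+\bar W\bar z .
\tag{4.1}
$$

We remove the regulator along the path $p_-\to0$, $\epsilon=e^{-1/p_-}$. Write $L^{(r)}=L(L-1)\cdots(L-r+1)$.

**Theorem 4.2 (Distinguished tilts).** *If $\alpha$ is a negative integer, then for normally ordered monomials in the fermions and their $\partial$-derivatives, placed at distinct points and containing $2r$ fermions in total,*

$$
\mathbb E\Big[\prod_a\mathcal O_a(z_a)\Big]\longrightarrow\frac{L^{(r)}}{L^r}\Big\langle\prod_a\mathcal O_a(z_a)\Big\rangle_{\rm free},
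$$

*uniformly in $L\ge1$. If the number of neurons is instead Poisson with fixed mean $L$, the limit is the free correlator itself. For every other real $\alpha$, the correlator $\mathbb E[\mathcal J^A(z)\mathcal J^A(w)]$ diverges at each fixed $L$, along this or any other path $(p_-,\epsilon)\to(0,0)$.*

Thus at $\alpha=-1$ the original network reaches the WZW current correlators however slowly its width grows. The statement concerns means at fixed points, and we claim no uniformity in the points or bound on the variance. The factor $1/\Gamma(1+\alpha)$ that singles out these tilts already appears in the collision integral computed in [5] for $0<\alpha<1$. Both results of this section are proved in Appendix C.

## 5 Discussion and outlook

Affine current algebras and their genus-zero blocks can be realized exactly by networks that are finite in every sample. The pointwise obstruction of [5] assumes compact frequency support, which makes correlators bounded and real analytic on the whole plane. Localized features avoid it, since a neuron smaller than the separation of two points never connects them.

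The results concern chiral correlators at separated points or on disjoint circles. For the bosons, the order of the two averages is part of the definition; we do not assert joint absolute integrability over the output weights and hidden parameters. The constant $\kappa$ grows as the circles approach one another, and we have not optimized it.

Two extensions remain open. One is to replace the Cauchy kernel by a Szegő kernel and obtain blocks in higher genus. The other is to realize the charged blocks of Lie algebras outside type $A$, where a replacement for the completeness argument of Appendix B.3 is needed.

## A Moments of the localized ensemble

**Proposition A.1 (One-neuron kernel).** *Let $m+m'\ge1$. The product $\partial^mg_\theta(z)\,\partial^{m'}g_\theta(w)$ is bounded uniformly in $\theta$ for $(z,w)$ in any compact subset of $\{z\ne w\}$. Moreover,*

$$
\mathbb E_\theta\big[\partial^mg_\theta(z)\,\partial^{m'}g_\theta(w)\big]=-\partial_z^m\partial_w^{m'}\log|z-w|^2 .
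$$

*In particular, $\mathbb E_\theta[g_\theta(z)\partial g_\theta(w)]=1/(z-w)$.*

*Proof.* Suppose $|z-w|\ge\delta$ and $|z|\le R$. The product vanishes unless both points are within distance $s$ of $c$, which requires $s\ge\delta/2$ and $|c|\le R+s$. On this set it is at most a constant times

$$
\big(1+s^2+(R+s)^2\big)^2s^{-3-m-m'},
$$

which is bounded. The same estimate holds for real derivatives, so we may differentiate under the expectation. By symmetry it remains to treat $(m,m')=(0,1)$.

Let $H(|x|)=\int h(y)h(y-x)\,d^2y$. This function is smooth and compactly supported, with $H(0)=2$. With $r=|z-w|$, integration over $c$ gives

$$
\mathbb E_\theta[g_\theta(z)\partial g_\theta(w)]=\int_0^\infty\frac{ds}{s}\,\partial_wH(r/s)
=\frac{\partial_wr}{r}\int_0^\infty H'(x)\,dx=-\partial_w\log r^2.\qquad\square
$$

**Proposition A.2 (Cancellation of collisions).** *Let $x(\theta)$ be a bounded continuous function with values in a commutative unital complex Banach algebra, and put $\widehat x=L^{-1}\sum_{j\le M}\zeta_jx(\theta_j)$. Then*

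$$
\mathbb E_{\mathcal W}\,e^{\widehat x}=e^{\mathbb E_\theta x}.
$$

*For bounded continuous scalar functions $x_1,\dots,x_r$,*

$$
\mathbb E_{\mathcal W}\prod_i\widehat x_i=\prod_i\mathbb E_\theta x_i.
$$

*Proof.* We have $\|\widehat x\|\le2M\sup\|x\|/L$, and $M$ has all exponential moments. All the following expansions therefore converge absolutely. By (2.2), $\mathbb E\,e^{\zeta x(\theta)/L}=1+\mathbb E_\theta x/L$. Independence and commutativity give

$$
\mathbb E_{\mathcal W}\,e^{\widehat x}=e^{-L}\sum_{m\ge0}\frac{L^m}{m!}\Big(1+\frac{\mathbb E_\theta x}{L}\Big)^m=e^{\mathbb E_\theta x}.
$$

For the second claim, take $x=\sum_i\eta_ix_i$ and compare the coefficients of $\eta_1\cdots\eta_r$. $\square$

*Proof of Theorem 2.1.* At fixed $\mathcal W$ the fields are Gaussian. By Wick's theorem, the conditional correlator is a polynomial in the quantities $\partial_{z_a}^m\partial_{z_b}^{m'}S(z_a,z_b)$. Normal ordering ensures that only $a\ne b$ occurs.

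By (2.5) and Proposition A.1, each such quantity has the form $\widehat x$ with $x$ bounded and continuous, and $\mathbb E_\theta x=\partial_{z_a}^m\partial_{z_b}^{m'}(z_a-z_b)^{-1}$. Proposition A.2 shows that the mean of the polynomial equals its value at these means, which is the free correlator. The conditional correlator is bounded by a polynomial in $M$, so all its moments are finite. $\square$

## B Charged angular observables

### B.1 The amplitude in Hilbert norm

*Proof of Theorem 3.1.* Identify $u_0\otimes\cdots\otimes u_n$ with $u_0\wedge\cdots\wedge u_n$ in the exterior Hilbert space on $n+1$ copies of the one-particle space. Its dual $\mathcal K$ is the exterior Hilbert space on the dual orthonormal vectors $e^I_{a,k}$ and $\tilde e_{I,a,k}$.

Let $g_{a,k}(\theta)$ and $\tilde g_{a,k}(\theta)$ be the modes (3.1) of $g_\theta$ and $\partial g_\theta$. Let $\omega(\theta)$ be the operator on $\mathcal K$ of exterior multiplication by

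$$
\sum_I\sum_{a\ne b}\Big(\sum_{k\ge0}g_{a,k}(\theta)\,e^I_{a,k}\Big)\wedge\Big(\sum_{l\ge0}\tilde g_{b,l}(\theta)\,\tilde e_{I,b,l}\Big).
$$

Exterior multiplication by a vector has operator norm equal to the norm of the vector. Bessel's inequality therefore gives

$$
\|\omega(\theta)\|\le\kappa:=NK\sum_{a\ne b}\ \sup_{|y|=1}|f_a'|^{1/2}\,\sup_{|y|=1}|f_b'|^{1/2}\sup_{\theta',\,z\in C_a,\,w\in C_b}|g_{\theta'}(z)\,\partial g_{\theta'}(w)| .
$$

The circles are disjoint and compact, so $\kappa<\infty$ by Proposition A.1. The same inequality shows that $\omega$ is norm continuous in $\theta$. The operators $\omega(\theta)$ commute, because they multiply by even forms. Put $\omega_0=\mathbb E_\theta\,\omega(\theta)$.

By Wick's theorem, the value of $\mathcal A_{\mathcal W}$ on a monomial is the Pfaffian of the contractions between different circles. These Pfaffians are the coefficients of the exponential of the corresponding two-form. Using Proposition A.1 to identify the mean two-form, we obtain

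$$
\mathcal A_{\mathcal W}=e^{\widehat\omega}\,\mathbf 1,\qquad\mathcal A=e^{\omega_0}\,\mathbf 1,
$$

where $\mathbf 1\in\mathcal K$ is the unit of degree zero. The two norm bounds follow, and Proposition A.2 gives $\mathbb E_{\mathcal W}\mathcal A_{\mathcal W}=\mathcal A$.

For the variance, put $Y=e^{\zeta\omega(\theta)/L}-1$. Then $\mathbb EY=\omega_0/L$, $\|Y\|\le e^{2\kappa/L}-1$ and $\mathcal A_{\mathcal W}=\prod_{j\le M}(1+Y_j)\mathbf 1$. On trace-class operators $P$ on $\mathcal K$, define

$$
\Phi(P)=\mathbb E[(1+Y)P(1+Y)^*],\qquad\mathcal Q(P)=L\,\mathbb E[YPY^*].
$$

Summing over the Poisson width gives

$$
\mathbb E_{\mathcal W}|\mathcal A_{\mathcal W}\rangle\langle\mathcal A_{\mathcal W}|=e^{L(\Phi-\mathrm{id})}\big(|\mathbf 1\rangle\langle\mathbf 1|\big),\qquad
L(\Phi-\mathrm{id})(P)=\omega_0P+P\omega_0^*+\mathcal Q(P).
$$

The three maps in the last sum commute. The expectation therefore equals $e^{\mathcal Q}(|\mathcal A\rangle\langle\mathcal A|)$. In the trace norm, $\|\mathcal Q\|\le L(e^{2\kappa/L}-1)^2$. Taking traces gives $\mathbb E_{\mathcal W}\|\mathcal A_{\mathcal W}\|^2\le(1+\sigma_L^2)\|\mathcal A\|^2$. Subtracting $\|\mathcal A\|^2$ completes the proof. $\square$

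### B.2 Convergence and the KZ equations

*Proof of Theorem 3.2, parts 1 and 3.*

**Convergence.** A vector $u\in V_{\lambda_a}\otimes\widetilde V_{\lambda_a^T}$ has the lowest energy in its charge sector, so all positive current modes annihilate it. The row Sugawara operators therefore satisfy $\mathsf L_1u=0$ and $\mathsf L_0u=h_au$. From $\mathsf L_1=\mathsf L_{-1}^*$ and $[\mathsf L_1,\mathsf L_{-1}]=2\mathsf L_0$ we obtain

$$
\|\mathsf L_{-1}^ku\|^2=k!\,(2h_a)_k\|u\|^2,
$$

where $(\cdot)_k$ is the rising factorial. These vectors have different energies and are orthogonal. Hence

$$
\|e^{t\mathsf L_{-1}}u\|^2=(1-|t|^2)^{-2h_a}\|u\|^2,\qquad|t|<1.
$$

Thus $e^{t\mathsf L_{-1}}$, restricted to $V_{\lambda_a}\otimes\widetilde V_{\lambda_a^T}$, is holomorphic in $t$ and is a multiple of an isometry. Theorem 3.1 now gives part 3. It also gives

$$
F_{\tilde v}(\mathbf x)(v)=\Psi_{\mathbf t}(v\otimes\tilde v),\qquad
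\Psi_{\mathbf t}:=\mathcal A\circ\bigotimes_{a=0}^ne^{t_a\mathsf L_{-1}},
\tag{B.1}
$$

where $t_0=0$ and $x_0=z_0$. This function is holomorphic on $\mathbb P$ and independent of $L$.

**The initial value.** In a free contraction with another disc, Cauchy's formula replaces $\psi_{a,k}$ by $\rho_a^{k+1/2}\partial^k\psi(z_a)/k!$. On finite-energy vectors, $\mathcal A$ is therefore the usual correlator of local free-fermion fields at the points $z_a$, in the coordinates $f_a$.

Insert a further current $\mathcal J^X(z)$. The result is rational in $z$, and its expansion at each $z_a$ is given by the current modes. It is $O(z^{-2})$ at infinity, because both fermions in the current must be contracted. Multiplying by $\varphi(z)$ and summing residues proves (3.2) for $\mathcal A$, with sites $0,\dots,n$ and all $X\in\mathfrak{sl}(E)$.

The row currents act unitarily on $\mathcal F$. For $\tilde v_a\ne0$, the space $V_{\lambda_a}\otimes\tilde v_a$ therefore generates a copy of the irreducible module $\mathcal H_{\lambda_a}$. At site $0$ this is the vacuum module. It follows that $F_{\tilde v}(\mathbf z)\in\mathscr B(\mathbf z)$ for product vectors $\tilde v$, and by linearity for all $\tilde v$.

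**Transport.** It suffices to prove (3.3) as an identity of formal power series in $\mathbf t$, whose coefficients involve only finite-energy vectors. The relation $[\mathsf L_{-1},J^A_m]=-mJ^A_{m-1}$ implies

$$
J^A[p(y)]\,e^{t\mathsf L_{-1}}=e^{t\mathsf L_{-1}}J^A[p(y+t)],
\tag{B.2}
$$

with $p(y+t)$ expanded in powers of $t$.

Fix $a\ge1$. Apply (3.2) to each Taylor coefficient in $t_a$ of $\varphi(z)=\rho_a/(z-x_a)$, and then use (B.2). At site $a$ the shifted series is $1/y$. At a site $b\ne a$ it is $\rho_a/(x_b-x_a+\rho_by)$, of which only the constant term acts on a primary vector. Hence, for $u\in V\otimes\widetilde V$,

$$
\Psi_{\mathbf t}\big(J^{A,(a)}_{-1}u\big)=\sum_{b\ne a}\frac{\rho_a}{x_a-x_b}\,\Psi_{\mathbf t}\big(J^{A,(b)}_0u\big).
\tag{B.3}
$$

The superscript indicates the site. The term $b=0$ vanishes because the probe is a row singlet. Differentiating (B.1) gives

$$
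\frac{\partial}{\partial x_a}\Psi_{\mathbf t}(u)=\frac1{\rho_a}\Psi_{\mathbf t}\big(\mathsf L^{(a)}_{-1}u\big)
=\frac{2}{\rho_a(N+K)}\sum_A\Psi_{\mathbf t}\big(J^{A,(a)}_{-1}J_0^{A,(a)}u\big).
$$

Applying (B.3) to $J_0^{A,(a)}u$ yields (3.3). $\square$

### B.3 Completeness

We use the following result of Nakanishi and Tsuchiya [18], in the form stated in [20, Proposition 1]. The *coinvariants* of a tensor product of affine modules are its quotient by the Ward relations in (3.2).

**Level–rank theorem.** *Let $N,K\ge2$. At distinct points of the sphere, place irreducible integrable level-one $\widehat{\mathfrak{sl}}_{NK}$-modules $\mathcal H_a$ with lowest-energy spaces $\Lambda^{k_a}\mathbb C^{NK}$, where $NK$ divides $\sum k_a$. The Ward functionals on $\bigotimes\mathcal H_a$ then form a one-dimensional space. Let $\mathcal H_{\lambda_a}\otimes\widetilde{\mathcal H}_{\mu_a}\subset\mathcal H_a$ be irreducible summands for $\widehat{\mathfrak{sl}}(N)_K\oplus\widehat{\mathfrak{sl}}(K)_N$. A nonzero Ward functional induces a perfect pairing between the coinvariants of $\bigotimes\mathcal H_{\lambda_a}$ and those of $\bigotimes\widetilde{\mathcal H}_{\mu_a}$.*

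*Proof of Theorem 3.2, part 2.* For $0\le a\le n$, let $\mathcal H_a\subset\mathcal F$ be the $\widehat{\mathfrak{sl}}(E)$-module generated by the lowest-energy states of the charge placed at $z_a$. It is a unitary highest-weight module of level one, and hence is irreducible and integrable. Its lowest-energy space is $\Lambda^{|\lambda_a|}E$, and $\sum_{a=0}^n|\lambda_a|=NK(d+1)$. In the same way, $V_{\lambda_a}\otimes\widetilde V_{\lambda_a^T}$ generates a summand $\mathcal H_{\lambda_a}\otimes\widetilde{\mathcal H}_{\lambda_a^T}$. By Appendix B.2, $\mathcal A$ restricts to a Ward functional on $\bigotimes\mathcal H_a$.

We check that this restriction is nonzero. List the flavours cyclically as $1,\dots,NK,1,2,\dots$, stopping after $Q$ entries. Give each site $a\ge1$ the next $|\lambda_a|$ entries, and place there the product of the corresponding $\widetilde\psi_{I,-1/2}$. Since $|\lambda_a|\le NK$, flavour $I$ occurs at $m_I\in\{d,d+1\}$ distinct sites $a_1,\dots,a_{m_I}$.

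At site $0$, fill the modes $\psi^I_{-k-1/2}$ with $k<m_I$. This is a lowest-energy state of charge $-Q$. Up to a sign and powers of the radii, the amplitude is the product over $I$ of

$$
\det\big[(z_{a_i}-z_0)^{-k-1}\big]_{1\le i\le m_I,\ 0\le k<m_I}.
$$

Each factor is a nonzero multiple of a Vandermonde determinant in distinct variables.

For $K=1$, the space $\mathscr B(\mathbf z)$ is one-dimensional, so this nonvanishing shows that the values $F_{\tilde v}(\mathbf z)$ fill it. For $K\ge2$, the level–rank theorem shows that every row Ward functional is obtained by pairing $\mathcal A$ with a column coinvariant. The space $\widetilde V$ maps onto the column coinvariants, since restriction of column Ward functionals to $\widetilde V$ is injective. Hence $\tilde v\mapsto F_{\tilde v}(\mathbf z)$ maps onto $\mathscr B(\mathbf z)$ in this case too. A solution of (3.3) on $\mathbb P$ is determined by its value at $\mathbf z$, which proves the claim. $\square$

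## C Width laws and Fourier collisions

### C.1 Necessity of the Poisson law

*Proof of Proposition 4.1.* Write $C=1/(z-w)$ and $k_j(z,w)=U_j(z)\widetilde U_j(w)$. The two-point function gives $L\,\mathbb Ek=C$, so $L>0$.

We next adapt the same-channel exclusion argument of [5]. Up to sign, the conditional one-flavour $2r$-point function is

$$
\det[S(z_i,w_l)]_{i,l}=\sum_{j_1,\dots,j_r\le M}\det[k_{j_i}(z_i,w_l)]_{i,l}.
$$

A term with a repeated neuron has two proportional rows and vanishes. The expectation is therefore $L^{-r}\,\mathbb E[M^{(r)}]\det[(z_i-w_l)^{-1}]$. The Cauchy determinant is nonzero at distinct points, so $\mathbb E[M^{(r)}]=L^r$ for all $r$. These are the factorial moments of the Poisson law, which is determined by its moments.

The conditional correlator of $\psi^1\psi^2(z)$ with $\widetilde\psi_2\widetilde\psi_1(w)$ is $S(z,w)^2$. For a Poisson sum, $\mathbb ES^2=C^2+L\,\mathbb Ek^2$. Exactness thus gives $\mathbb Ek^2=0$.

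Write $Lk/C=X+iX'$ with $X,X'$ real. Then $\mathbb EX=1$ and $\mathbb EX'^2=\mathbb EX^2\ge1$. Consequently,

$$
\mathbb E|S-C|^2=L\,\mathbb E|k|^2=\frac{|C|^2}{L}\,\mathbb E(X^2+X'^2)\ge\frac{2|C|^2}{L}.\qquad\square
$$

### C.2 Collision integrals at negative integer tilt

*Proof of Theorem 4.2.* The conditional correlator is a signed sum of products of $r$ differentiated contractions between distinct points. Expand each product according to which neuron indices coincide. A partition of its factors into $b$ blocks has weight $L^{(b)}/L^r\le1$ and contributes one frequency average per block. For Poisson width the weight is $L^{b-r}$. It therefore suffices to show that singletons tend to derivatives of the Cauchy kernel and that larger blocks tend to zero.

**Singletons.** Put $\Delta=z-w$. Then

$$
\mathbb E_Ws_W=\frac1\Delta\Big(1-\frac{\epsilon}{\sqrt{\epsilon^2+4|\Delta|^2}}\Big)-2\int_0^{p_-}e^{-\epsilon p}\,dp\int\frac{d\varphi}{2\pi}\,e^{i\varphi}\sin\vartheta_W(\Delta).
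$$

For $\Delta\neq0$ this tends to $1/\Delta$, together with all its derivatives.

**Collisions.** Let $\alpha=-\ell$ with $\ell\ge1$ an integer, and consider a block of size $k\ge2$. Each holomorphic derivative of (4.1) supplies a factor $W$. The block is therefore a fixed finite linear combination of terms

$$
Z^kp^{2\ell k}W^me^{i\vartheta_W(D)},\qquad m\ge k,
$$

where $D$ is a signed sum of separations. If $D=0$, the angular average vanishes. Otherwise the average is a phase times

$$
Z^{k-1}\int_{p_-}^\infty e^{-\epsilon p}\,p^{m+1+2j}\,\mathrm J_m(2|D|p)\,dp,\qquad j=\ell(k-1)-1\ge0 .
\tag{C.1}
$$

By [21, §13.2], the integral over $(0,\infty)$ equals

$$
\partial_\epsilon^{2j}\left[\frac{2\epsilon\,(4|D|)^m\,\Gamma(m+\frac32)}{\sqrt\pi\,(\epsilon^2+4|D|^2)^{m+3/2}}\right].
$$

This is odd and analytic near $\epsilon=0$, so it is $O(\epsilon)$. Since $\mathrm J_m(x)=O(x^m)$, the integral over $(0,p_-)$ is $O(p_-^{2m+2\ell(k-1)})$. Finally, $Z\le p_-^{-2\ell}/(2\ell)$. Thus (C.1) is

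$$
O\big(\epsilon\,p_-^{-2\ell(k-1)}+p_-^{2m}\big),
$$

which tends to zero along the stated path.

**Other tilts.** At fixed $L$, the correlator $\mathbb E[\mathcal J^A(z)\mathcal J^A(w)]$ is a bounded term plus $(K/2L)\,\mathbb E_Ws_W^2$. Angular integration gives

$$
|\mathbb E_Ws_W^2|=2Z|\mathcal I|,\qquad \mathcal I=\int_{p_-}^\infty p^{1-2\alpha}e^{-\epsilon p}\,\mathrm J_2(4|\Delta|p)\,dp .
$$

By Fatou's lemma, $Z\to\infty$ for every real $\alpha$. If $\alpha\ge2$, the integrand defining $\mathcal I$ is positive and non-integrable at the origin, while its tail is absolutely integrable uniformly in $\epsilon$. Hence $\mathcal I\to\infty$.

If $\alpha<2$, the contribution of $(0,p_-)$ tends to zero, and the Abel limit of the Bessel integral [21, §13.2] gives

$$
\mathcal I\longrightarrow\frac{(2|\Delta|)^{2\alpha-2}}{2}\,\frac{\Gamma(2-\alpha)}{\Gamma(1+\alpha)}.
$$

This limit vanishes only when $\alpha$ is a negative integer. In every other case the correlator diverges. $\square$
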